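# Sample Complexity From Global Data by a Doubling Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of Mendelson's sample complexity theorem for proper and improper learning with the $q$-loss, for classes whose empirical $L_2$ log-covering numbers are polynomial with exponent $p<2$. The main step compares an exponential Rademacher moment of a set with the same moment of the doubled set, using one cover and the Cauchy–Schwarz inequality. No concentration inequality for suprema, contraction principle, entropy integral, peeling, or fixed-point argument is needed.**

***Index Terms*—Covering numbers, learning sample complexity, offset Rademacher process, Wills functional.**

## I. Introduction

In this paper, we reprove by elementary means the main result of Mendelson [11, Theorems 4.1 and 4.2].

The problem is as follows. A class $G$ of functions from a probability space $(\Omega,\mu)$ into $[0,1]$ is known, while $\mu$ and a target $T:\Omega\to[0,1]$ are not. After seeing $T$ at independent points $X_1,\dots,X_n$ with law $\mu$, a learning rule must return $g\in G$ such that, with probability at least $1-\delta$,
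$$\mathbb E_\mu|g-T|^q<\inf_{g'\in G}\mathbb E_\mu|g'-T|^q+\varepsilon .$$
The *learning sample complexity* $\mathcal C^q_{G,T}(\varepsilon,\delta)$ is the sample size from which some rule achieves this, whatever $\mu$ is.

Suppose that the empirical $L_2$ log-covering numbers of $G$ at scale $r$ are at most $\gamma r^{-p}\log^b(1/r)$, where $0<p<2$ and $b\in\{0,2\}$. Mendelson proved that if $T\in G$ and $q\ge1$, or if $G$ is convex and closed and $q\ge2$, then
$$\mathcal C^q_{G,T}(\varepsilon,\delta)\le C_{q,p,\gamma}\Big(\frac1\varepsilon\Big)^{\alpha(q)(1+p/2)}\Big(\log^b\frac2\varepsilon\Big)\log\frac2\delta, \tag{1.1}$$
where $\alpha(q)=\max\{1,2-2/q\}$. Following [8], he bounds the variance of a loss function in terms of its mean, for which he uses the modulus of convexity of $L_q$. He then applies Talagrand's inequality to two auxiliary classes. Their Rademacher averages are estimated by combining Dudley's entropy integral, a bound on the random empirical diameter, and covers of star hulls.

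Later proofs of such rates follow several lines. Local Rademacher complexities [1] keep Talagrand's inequality and organize the argument around a fixed point. The method of [6, Ch. 19] avoids that inequality by a longer argument with peeling and chaining. Liang, Rakhlin, and Sridharan [10] localize by subtracting a quadratic *offset* from the Rademacher process, and exponential tails in terms of offset complexities are obtained in [7] from an exponential Efron–Stein inequality.

The closest work, and the simplest route we know of, is that of Vijaykumar [13]. It has four steps: a margin inequality for exp-concave losses, symmetrization, a contraction argument, and a chaining bound for the offset process. Vijaykumar also observed that the factor $\alpha(q)$ is unnecessary and that every $q>1$ can be treated. Our proof gives these improvements too, and we do not claim them as new.

We keep the offset, remove the contraction step, and replace the chaining bound by a single inequality. Let $\sigma$ be uniformly distributed on $\{-1,1\}^n$ and let $\|\cdot\|$ be the Euclidean norm. For a nonempty bounded set $V\subset\mathbb R^n$, put
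$$Q(v)=\langle\sigma,v\rangle-2\|v\|^2,\qquad W(V)=\sup_{z\in\mathbb R^n}\ \mathbb E_\sigma\sup_{v\in V-z}e^{Q(v)} .$$
Let $N(\rho,V)$ be the least number of closed balls of radius $\rho$, with arbitrary centers, that cover $V$.

*Lemma 1.1:* For every $\rho>0$,
$$W(V)\le N(\rho,V)\,e^{6\rho^2}\sqrt{W(2V)} .$$

Since $W$ is an exponential moment and already contains the offset, this lemma deals with the entropy, the localization, and the confidence at once.

The quantity $W$ is a Rademacher analog of the Gaussian Wills functional [14]. Splitting that functional over a cover is a known device, after which each piece is bounded through its Gaussian width; see [2], [12]. Here each piece is bounded by $W$ itself, so the estimate closes without a second tool. We have not seen the inequality in this form. Its iteration is a descendant of Dudley's chaining [3], and in particular of the chaining of exponential moments in [5]. However, only one cover is handled at a time, and no chains have to be built or counted.

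Section II proves Lemma 1.1 and derives a one-sided deviation estimate from it. Section III bounds the variance by one-variable calculus. Section IV combines the two through Markov's inequality.

We end the introduction with notation. We write $\mu_n$ for the empirical measure of $X_1,\dots,X_n$, and assume as usual that the suprema we integrate are measurable. The constants $C_{q,p,\gamma}$ and the like depend only on their subscripts. For a class $F$, set
$$H_F(r)=\sup_\nu\log N(r,F,L_2(\nu)),$$
where $\nu$ ranges over all empirical measures on finitely many points. If $F$ takes values in a closed interval, truncation lets us assume that the centers of a cover do so as well.

Let $g^*$ minimize $\mathbb E_\mu|g-T|^q$ over $G$. If $T\in G$, we take $g^*=T$. If $G$ is convex and closed in $L_2(\mu)$, then $g^*$ exists because $G$ is weakly compact and the functional is convex and continuous. The *$q$-loss class* is
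$$F=\{\,|g-T|^q-|g^*-T|^q:\ g\in G\,\}.$$
Its members map into $[-1,1]$, and since $|x|^q$ is $q$-Lipschitz on $[-1,1]$,
$$H_F(qr)\le H_G(r). \tag{1.2}$$

## II. Exponential Moment Estimates

### A. Estimating $W$

*Proof of Lemma 1.1:* The right-hand side does not change when $V$ is translated, so it suffices to bound $\mathbb E_\sigma\sup_{v\in V}e^{Q(v)}$. For $c,u\in\mathbb R^n$, the inequality $\|c\|^2\le2\|c+u\|^2+2\|u\|^2$ can be rewritten as
$$Q(c+u)\le\langle\sigma,c\rangle-\|c\|^2+\tfrac12Q(2u)+6\|u\|^2 .$$
Let $A$ be the set of centers of a minimal $\rho$-cover of $V$. Every $v\in V$ equals $c+u$ with $c\in A$ and $\|u\|\le\rho$, and then $2u\in2V-2c$. Hence
$$\sup_{v\in V}e^{Q(v)}\le e^{6\rho^2}\sum_{c\in A}e^{\langle\sigma,c\rangle-\|c\|^2}\Big(\sup_{v\in2V-2c}e^{Q(v)}\Big)^{1/2}.$$
Since $\mathbb E_\sigma e^{2\langle\sigma,c\rangle}=\prod_i\cosh(2c_i)\le e^{2\|c\|^2}$, the Cauchy–Schwarz inequality shows that each summand has expectation at most $\sqrt{W(2V)}$. □

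*Corollary 2.1:* For any positive numbers $\rho_0,\rho_1,\dots$,
$$\log W(V)\le\sum_{k\ge0}\Big(2^{-k}\log N(\rho_k,V)+6\cdot2^k\rho_k^2\Big).$$

*Proof:* Put $L_k=2^{-k}\log W(2^kV)$. Lemma 1.1, applied to $2^kV$ with radius $2^k\rho_k$, says that $L_k-L_{k+1}$ is at most the $k$th term of the series. Also $\sigma_iv_i-2v_i^2\le1/8$, so $L_k\le2^{-k}n/8$. Summing over $k$ gives the claim. □

### B. A One-Sided Deviation Estimate

We now introduce a second sample and split the process into a part that changes sign when the samples are exchanged and a part that does not. Splittings of this kind appear in [10] and [15], and a related exchange argument appears in [9, Lemma 21]. We cover the sign-changing part directly, which is why no contraction principle is needed.

*Theorem 2.2:* Let $F$ be any class of functions into $[-1,1]$, let $0<\kappa\le1$, and set
$$Z=\sup_{f\in F}\big(\mathbb E_\mu f-\kappa\,\mathbb E_\mu f^2-\mathbb E_{\mu_n}f\big).$$
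Then, for any positive numbers $r_0,r_1,\dots$,
$$\log\mathbb E\,e^{\kappa nZ/32}\le\sum_{k\ge0}\Big(2^{-k}H_F(r_k)+2^knr_k^2\Big).$$

*Proof:* Put $\lambda=\kappa/32$ and $h(x)=x-\kappa x^2/2$, which is $2$-Lipschitz on $[-1,1]$. If $x,y\in[-1,1]$ and $d=h(y)-h(x)$, then $d^2\le8(x^2+y^2)$, and so
$$y-\kappa y^2-x=d-\frac\kappa2(x^2+y^2)\le d-2\lambda d^2. \tag{2.1}$$
Let $(Y_i)$ be an independent copy of $(X_i)$. For $f:\Omega\to[-1,1]$, define $v(f)\in\mathbb R^n$ by
$$v_i(f)=\lambda\big(h(f(Y_i))-h(f(X_i))\big),$$
and set $V=\{v(f):f\in F\}$. By Jensen's inequality and (2.1),
$$\begin{aligned}\mathbb E\,e^{\lambda nZ}&\le\mathbb E\sup_{f\in F}\exp\Big(\lambda\sum_{i=1}^n\big(f(Y_i)-\kappa f(Y_i)^2-f(X_i)\big)\Big)\\&\le\mathbb E\sup_{v\in V}\exp\Big(\sum_{i=1}^nv_i-2\|v\|^2\Big).\end{aligned}$$
Exchanging $X_i$ and $Y_i$ preserves the joint law of the samples and changes the sign of $v_i(f)$ for every $f$. We may therefore replace $\sum_iv_i$ by $\langle\sigma,v\rangle$ and average over $\sigma$, which gives
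$$\mathbb E\,e^{\lambda nZ}\le\mathbb E\,W(V).$$

Fix both samples and let $\nu$ be the empirical measure of their $2n$ points. The Lipschitz bound on $h$ gives
$$\|v(f)-v(f')\|\le4\lambda\sqrt n\,\|f-f'\|_{L_2(\nu)} .$$
Thus $\log N(\rho_k,V)\le H_F(r_k)$ for $\rho_k=4\lambda\sqrt n\,r_k$. Since $6\rho_k^2\le nr_k^2$, the claim follows from Corollary 2.1. □

## III. Bounding the Variance

If $T\in G$, every loss function satisfies $0\le f\le1$, so $\mathbb E_\mu f^2\le\mathbb E_\mu f$. For convex classes, a similar bound is a known consequence of exp-concavity [4], [13]. We verify it directly. Inequality (3.1) below is, up to the constant, the margin inequality of [13] for the $q$-loss.

*Lemma 3.1:* Let $q>1$ and let $G$ be convex and closed in $L_2(\mu)$. Then every $f$ in the $q$-loss class satisfies
$$\mathbb E_\mu f^2\le B\,\mathbb E_\mu f,\qquad B=\frac{4q-2}{q-1}.$$

*Proof:* Let $\phi(x)=|x|^q$ and fix $y\in[-1,1]$. The function $\psi(x)=\phi(x)-(\phi(x)-\phi(y))^2/B$ is continuously differentiable, and for $0<|x|\le1$,
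$$\psi''(x)\ge q(q-1)\big(|x|^{q-2}-|x|^{2q-2}\big)\ge0 .$$
So $\psi$ is convex on $[-1,1]$ and lies above its tangent at $y$:
$$\phi(x)-\phi(y)-\frac{(\phi(x)-\phi(y))^2}{B}\ge\phi'(y)(x-y). \tag{3.1}$$
Let $f$ be the loss function of $g\in G$. Substituting $x=g-T$ and $y=g^*-T$ and integrating,
$$\mathbb E_\mu f-\frac1B\,\mathbb E_\mu f^2\ge\mathbb E_\mu\big[\phi'(g^*-T)(g-g^*)\big].$$
By bounded convergence, the right-hand side is the right derivative at $t=0$ of $\mathbb E_\mu|g^*+t(g-g^*)-T|^q$. It is nonnegative because $G$ is convex and $g^*$ is a minimizer. □

## IV. The Sample Complexity Bounds

Throughout this section, $F$ is the $q$-loss class, $0<\varepsilon,\delta<1$, and for some $\gamma>0$, $0\le p<2$, and $b\ge0$,
$$H_G(r)\le\gamma\,r^{-p}\log^b\frac er\qquad(0<r<1).$$
We state the proper case first and the improper case second. One argument proves both.

*Theorem 4.1:* Let $T\in G$ and $1\le q<\infty$. There is a constant $C_{q,p,b}$ such that if
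$$n\ge C_{q,p,b}\Big(\frac{\gamma}{\varepsilon^{1+p/2}}\log^b\frac e\varepsilon+\frac1\varepsilon\log\frac1\delta\Big), \tag{4.1}$$
then
$$\Pr\Big\{\exists f\in F:\ \mathbb E_\mu f\ge\varepsilon,\ \ \mathbb E_{\mu_n}f\le\tfrac12\mathbb E_\mu f\Big\}\le\delta. \tag{4.2}$$
In particular, with probability at least $1-\delta$, every $f\in F$ with $\mathbb E_{\mu_n}f\le\varepsilon/2$ has $\mathbb E_\mu f<\varepsilon$. Hence any rule that minimizes the empirical loss over $G$ to within $\varepsilon/2$ learns with accuracy $\varepsilon$ and confidence $\delta$.

*Theorem 4.2:* Let $G$ be convex and closed in $L_2(\mu)$, let $T:\Omega\to[0,1]$ be arbitrary, and let $1<q<\infty$. Then the conclusions of Theorem 4.1 hold. If $q\ge2$, then in addition $\mathbb E_\mu f^2\le4q^2(\mathbb E_\mu f)^{2/q}$ for every $f\in F$.

*Proof of Theorems 4.1 and 4.2:* By Section III, in both cases $\mathbb E_\mu f^2\le B\,\mathbb E_\mu f$ on $F$, where $B\ge1$ depends only on $q$. Take $\kappa=1/(4B)$ in Theorem 2.2 and put $a=\kappa/256$. Then
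$$Z\ge\sup_{f\in F}\Big(\tfrac34\mathbb E_\mu f-\mathbb E_{\mu_n}f\Big).$$
On the event in (4.2) we therefore have $Z\ge\varepsilon/4$, that is, $\kappa nZ/32\ge2an\varepsilon$.

It remains to choose the radii. Put $w(r)=r^{-p}\log^b(e/r)$ and $s=2/(2+p)$. Since $p<2$, we have $2s>1$ and $ps<1$. Hence, if $t_k=\theta\,2^{-sk}$ and $\theta=\theta(p,q)\in(0,1]$ is small enough,
$$q^2\sum_{k\ge0}2^kt_k^2\le a,\qquad S:=\sum_{k\ge0}2^{-k}w(t_k)<\infty ,$$
and $S$ depends only on $q,p,b$. Let $r_k=q\sqrt\varepsilon\,t_k$. Since $w(rt)\le w(r)w(t)$ for $r,t\in(0,1]$, (1.2) gives $H_F(r_k)\le\gamma\,w(\sqrt\varepsilon)\,w(t_k)$. By Markov's inequality and Theorem 2.2, the probability in (4.2) is at most
$$\exp\big(-2an\varepsilon+S\gamma\,w(\sqrt\varepsilon)+an\varepsilon\big)\le\exp\Big(S\gamma\,\varepsilon^{-p/2}\log^b\frac e\varepsilon-an\varepsilon\Big).$$
This is at most $\delta$ under (4.1) with $C_{q,p,b}=\max\{S,1\}/a$.

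If $g$ minimizes the empirical loss to within $\varepsilon/2$, comparison with $g^*$ shows that its loss function has $\mathbb E_{\mu_n}f\le\varepsilon/2$. This proves the statement about learning rules.

Finally, for $q\ge2$ the constant in Lemma 3.1 is at most $6$. Since $0\le\mathbb E_\mu f\le1$,
$$\mathbb E_\mu f^2\le6\,\mathbb E_\mu f\le4q^2(\mathbb E_\mu f)^{2/q}.\qquad\square$$

*Remark 4.3:* Since $\alpha(q)\ge1$, the right-hand side of (4.1) is bounded by that of (1.1). The cases $b=0$ and $b=2$ therefore give all parts of [11, Theorems 4.1 and 4.2], and the case $p=0$ gives [11, Remark 4.8]. Three points of reading should be noted.

1) The exponent $q/2$ printed in part 1 of [11, Theorem 4.2] is a misprint for the exponent $2/q$ of [11, Corollary 3.4].
2) Some sample sizes in [11] are printed with $\log(1/\varepsilon)$ or $\log(1/\delta)$, which vanish at $1$. We read these as $\log(2/\varepsilon)$ and $\log(2/\delta)$, as in [11, Theorem 5.1]. For $\varepsilon,\delta\le1/2$, this affects only the constant.
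3) The range $[0,1]$ is the standing convention of [11]. For $[-1,1]$-valued functions, apply $x\mapsto(1+x)/2$. This multiplies all losses by $2^{-q}$ and does not increase $H_G$, so again only the constants change.

## V. Concluding Remarks

First, the closedness of $G$ serves only to provide $g^*$. Without it, take for $g^*$ a $[0,1]$-valued minimizer in the $L_2(\mu)$ closure of $G$. The proof of (4.2) is unchanged. Since $g^*$ is an almost everywhere limit of a sequence in $G$, the comparison of empirical losses still holds almost surely. Thus, for a convex class, the same rule and the same sample size work for every $\mu$.

Second, Theorem 4.2 includes noisy responses in $[0,1]$. Replace $\Omega$ by $\Omega\times[0,1]$ and take $T(x,y)=y$, which leaves $H_G$ unchanged.

Finally, we have not optimized the constants. They deteriorate as $p\to2$ and, in the improper case, as $q\to1$. The argument is tailored to uniform covering numbers and is not a substitute for the data-dependent bounds of [1].
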